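\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathtools,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\vsgn}[2]{\left\lceil #1\right\rfloor^{#2}}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\D}{\mathsf D}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Exact regulation without communication: decentralized high-order sliding modes for square minimum-phase linear plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
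This work determines how much structure a coupled linear system needs for local sliding-mode controllers to reject disturbances exactly. For a known square, strictly proper, linear time-invariant plant with matched disturbances of known bound, we prove that controllers computing each input from a single output exist if and only if the plant is minimum phase. This is also the condition for a centralized controller. Any input--output pairing may be used, the decoupling matrix may be singular, stability is global, and the outputs vanish in finite time. For networks of minimum-phase agents with arbitrary fixed linear sensing, we prove that a Hall-type rank condition is necessary and sufficient among time-invariant Filippov controllers. For general nonsquare plants we give a sufficient rank condition and prove its necessity at zero frequency. As consequences, leader--follower differentiation and affine formation tracking of any order are solvable for every nonsingular coupling matrix, including signed and nonsymmetric ones, and square minimum-phase plants admit exact decentralized tracking without an internal model.
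\end{abstract}

\begin{IEEEkeywords}
High-order sliding modes, decentralized control, multi-agent systems, finite-time convergence, invariant zeros, formation control.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{liding} modes remove the effect of a disturbance using only a bound on its size. High-order sliding modes (HOSM) do so from output measurements and for any relative degree \cite{levant2003,levant2005}. When one controller reads all outputs and drives all inputs, their scope for linear plants is well understood and is governed by the invariant zeros \cite{edwards1998,angulo2012}.

In a multi-agent system each controller sees only a local signal, which also depends on the inputs of other agents. Arbitrary-order results are known for particular couplings. Leader--follower differentiation was solved for undirected graphs in \cite{elf} and for strongly connected digraphs with nonnegative weights in \cite{chen2024}. The abstract homogeneous chains (AHCs) of Aldana-L\'opez \cite{ahc} unify several such algorithms through convex potentials, and add affine formation tracking with a symmetric positive definite follower stress matrix. Each of these analyses rests on a positivity property of the coupling. Directed affine formations have signed, nonsymmetric matrices \cite{lin2016}, for which that property can fail. Agents that interact through their dynamics fall outside these results as well.

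Decentralized control theory treats more general interactions, but under other restrictions. Stabilization and asymptotic tracking are characterized by fixed modes \cite{wang1973,davison1976}, and tracking requires a model of the exogenous signals. Strong attenuation without such a model was obtained for plants that are diagonally dominant at high frequency \cite{zames1983}, and for plants whose nested subsystems are minimum phase and satisfy a high-frequency condition \cite{johansson1999}. Decentralized sliding-mode designs typically impose conditions on the isolated subsystems and bounds on the interconnections \cite{yan2004}.

It is thus natural to ask which structural hypotheses belong to the problem and which belong to the algorithms. We answer this question for square linear plants, and for networks of minimum-phase agents with arbitrary linear sensing. The contributions are the following.

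\begin{enumerate}
\item For a known square, strictly proper, linear time-invariant plant, exact rejection of matched disturbances by single-loop controllers is possible if and only if it is possible centrally, that is, if and only if the plant is minimum phase (Theorem~\ref{thm:main}). No vector relative degree is required. The diagonal entries of the transfer matrix may have unstable zeros or vanish identically.

\item For nonsquare plants, a family of rank inequalities is sufficient if it holds on the closed right half-plane, and is necessary at zero for all time-invariant Filippov controllers (Theorem~\ref{thm:hall}). The two conditions coincide for networks of minimum-phase agents (Corollary~\ref{cor:hall}).

\item Leader--follower differentiation and affine formation tracking are solved at every order for every fixed nonsingular coupling matrix, with a noise bound and with network-dependent gains given by one triangular factorization. We also obtain exact decentralized tracking for square minimum-phase plants from derivative bounds alone.
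\end{enumerate}

The construction builds on several known ideas. Loops are given decreasing authority, as in Utkin's hierarchy of controls \cite{utkin1977} and the diagonal stabilization of Fisher and Fuller \cite{fisher1958}. Those methods need nonzero pivots, which a general plant does not have. We create them by adding virtual channels along a shortest cycle of the decoupling matrix. A virtual channel resembles parallel feedforward \cite{barkana1987}, but its output is itself driven to zero, so exactness is retained. Each loop uses a differentiator of Levant type and a controllability-function feedback \cite{korobov1980,polyakov2015}. We take from \cite{ahc} the observation that a homogeneous chain tolerates any amount of damping along its dilation. It allows bounded discontinuous terms to act globally on an unstable plant.

\section{Preliminaries}

\subsection{Notation}
We write \(\|\cdot\|\) for the Euclidean norm, \(\|\cdot\|_\infty\) for the maximum norm, \(\D\) for the time derivative, and \(\Cp\) for the closed right half-plane. For \(\mb x\neq\mb0\) let \(\vsgn{\mb x}{r}:=\|\mb x\|^{r-1}\mb x\). At the origin its value is \(\mb0\) if \(r>0\) and the closed unit ball if \(r=0\). A polynomial is Hurwitz if it has no zero in \(\Cp\). A rational matrix, possibly improper, is stable if it has no pole in \(\Cp\). For stable proper \(F\), \(\|F\|_1\) is the induced gain on bounded signals measured with \(\|\cdot\|_\infty\). This gain is submultiplicative and unchanged by \(s\mapsto s/\gamma\), \(\gamma>0\). For scalar \(F\) it bounds \(|F|\) on \(\Cp\).

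\subsection{Linear systems}
Let \((\mb A,\mb B,\mb C)\) be square, with columns \(\mb b_j\) of \(\mb B\) and rows \(\mb c_i\) of \(\mb C\). Its \(i\)-th \emph{channel} is the pair formed by input \(i\) and output \(i\). Define
\[
\bs\Sigma(s):=\begin{bmatrix}s\mb I-\mb A&-\mb B\\ \mb C&\mb0\end{bmatrix},\qquad \Delta(s):=\det\bs\Sigma(s),
\]
so that \(\Delta(s)=\det(s\mb I-\mb A)\det(\mb C(s\mb I-\mb A)^{-1}\mb B)\). The plant is \emph{minimum phase} if \(\Delta\) is Hurwitz. In that case no row of the transfer matrix vanishes, and we can set
\[
\nu_i:=\min\{k\geq1:\mb c_i\mb A^{k-1}\mb B\neq\mb0\},\quad
M_{ij}:=\mb c_i\mb A^{\nu_i-1}\mb b_j.
\]
The \emph{decoupling matrix} \(\mb M=[M_{ij}]\) has no zero row, but it may be singular. Channel \(i\) is a \emph{pivot} if \(M_{ii}\neq0\).

\subsection{Differential inclusions and homogeneity}
A \emph{Filippov map} is an upper semicontinuous set-valued map with nonempty compact convex values. The origin of \(\dot{\mb z}\in\mathcal F(\mb z)\) is globally asymptotically stable (GAS) if it is Lyapunov stable and all solutions converge to it. Signals selected from set-valued maps along a solution are taken measurable. We use three known facts.

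\emph{(F1)} If \(\mathcal F\) is a Filippov map and the origin is GAS, there is a smooth, positive definite, proper \(V\) with \(\nabla V(\mb z)^\top\mb f<0\) for all \(\mb z\neq\mb0\) and \(\mb f\in\mathcal F(\mb z)\) \cite{clarke1998}.

\emph{(F2)} Suppose also that the inclusion is homogeneous of negative degree with weights \(a_j\). If \(\mathcal F\) is evaluated with errors in \(z_j\) bounded by fixed multiples of \(\tau^{a_j}\), then \(|z_j|\leq c\tau^{a_j}\) after a finite time, with \(c\) independent of \(\tau>0\) and of the solution \cite[Theorems 1 and 2]{levant2005}.

\emph{(F3)} Let \(\nu\geq1\), \(r_\mu:=(\nu-\mu)/\nu\), and \(\bar e>0\). There are \(k_0,\dots,k_{\nu-1}>0\) such that, for every \(\gamma\geq0\) and every input with \(\|\mb e_\nu(t)\|\leq\bar e\), all solutions of
\begin{equation}
\label{eq:ahc}
\dot{\mb e}_\mu\in-k_\mu\vsgn{\mb e_0}{r_{\mu+1}}+\mb e_{\mu+1}-\gamma r_\mu\mb e_\mu,\quad 0\leq\mu<\nu,
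\end{equation}
with \(\mb e_\mu\in\R^d\), vanish after a finite time. This time has a bound that tends to zero with the initial state. For \(\nu=1\) any \(k_0>\bar e\) works. For \(\nu\geq2\) this is \cite[Theorem 1]{ahc}, with the gains and settling-time estimate of its proof, for the potentials \(\|\cdot\|^{1+r_{\mu+1}}/(1+r_{\mu+1})\). The undamped scalar case is due to Levant \cite{levant2003}.

\section{Decentralized exact regulation}

Consider \(N\) agents acting on the plant
\begin{equation}
\label{eq:plant}
\dot{\mb x}=\mb A\mb x+\mb B(\mb u+\mb d),\qquad \mb y_i=\mb C_i\mb x,\quad i=1,\dots,N.
\end{equation}
Here \(\mb x\in\R^n\), \(\mb u=\col(\mb u_1,\dots,\mb u_N)\), \(\mb u_i\in\R^{p_i}\), and \(\mb B\) has full column rank \(p=\sum_ip_i\). The disturbance is measurable and obeys
\begin{equation}
\label{eq:dist}
\|\mb d(t)\|_\infty\leq L+L'\|\mb x(t)\|_\infty
\end{equation}
with known \(L>0\) and \(L'\geq0\). The second term covers unknown matched interconnections of linear growth. Agent \(i\) runs
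\begin{equation}
\label{eq:controller}
(\dot{\mb w}_i,\mb u_i)\in\mathcal F_i(\mb w_i,\mb y_i),
\end{equation}
where \(\mb w_i\) is finite dimensional and \(\mathcal F_i\) is a Filippov map. The agents exchange no information.

\begin{definition}[Exact regulator]
The controllers \eqref{eq:controller} form an \emph{exact regulator} if the origin is GAS for the differential inclusion in \((\mb x,\mb w_1,\dots,\mb w_N)\) defined by \eqref{eq:plant}--\eqref{eq:controller}.
\end{definition}

The main result concerns the most restrictive information pattern, with one input and one output per agent.

\begin{theorem}
\label{thm:main}
Let every \(u_i\) and \(y_i\) in \eqref{eq:plant} be scalar. The following statements are equivalent.
\begin{enumerate}
\item The plant is minimum phase.
\item For \(L'=0\) and some \(L>0\), an exact regulator exists when a single agent is given all inputs and outputs.
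\item For all \(L>0\) and \(L'\geq0\), an exact regulator exists in which \(u_i\) is computed from \(y_i\) alone.
\end{enumerate}
The regulator in 3) can be chosen with at most \(5n\) states in total, and such that every solution satisfies \(\mb y=\mb0\) and \(\Delta(\D)\mb x=\mb0\) after a finite time.
\end{theorem}

Permuting the outputs changes at most the sign of \(\Delta\), so the theorem holds for every pairing. If \(\Delta\) is a nonzero constant, the whole plant state vanishes in finite time.

For general \(p_i\) and \(\mb C_i\), and for \(J\subseteq\{1,\dots,N\}\), let \(p_J:=\sum_{i\in J}p_i\) and \(\mb C_J:=\col_{i\in J}(\mb C_i)\). Consider the condition
\begin{equation}
\label{eq:hall}
\rank\begin{bmatrix}\lambda\mb I-\mb A&-\mb B\\ \mb C_J&\mb0\end{bmatrix}\geq n+p_J\quad\text{for every }J,
\end{equation}
including \(J=\emptyset\). It is related to the rank test for fixed modes \cite{anderson1981} and to decentralized fixed zeros \cite{unyelioglu2000}.

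\begin{theorem}
\label{thm:hall}
The following hold for the plant \eqref{eq:plant}.
\begin{enumerate}
\item If \eqref{eq:hall} holds for all \(\lambda\in\Cp\), an exact regulator exists for all \(L>0\) and \(L'\geq0\). If it holds for all \(\lambda\in\mathbb C\), the regulator can be chosen so that \(\mb x\) vanishes in finite time.
\item If an exact regulator exists for some \(L>0\) and \(L'\geq0\), then \eqref{eq:hall} holds at \(\lambda=0\).
\item If stabilizing linear controllers of the form \eqref{eq:controller} can make the \(\mathcal H_\infty\) norm from \(\mb d\) to \(\mb x\) arbitrarily small, then \eqref{eq:hall} holds on \(\Cp\), and hence an exact regulator exists.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. We do not claim that \eqref{eq:hall} is necessary at \(\lambda\neq0\) for general nonsquare plants.

\section{Applications}

We give three consequences, whose proofs are in the Appendix.

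\subsection{Networks with arbitrary sensing}
Let \(\mb q=\mb C_0\mb x\in\R^p\) collect the tracking errors of the agents, and let \((\mb A,\mb B,\mb C_0)\) be minimum phase. This includes heterogeneous agents of different orders, with or without physical coupling. Agent \(i\) measures \(\mb y_i=\mb H_i\mb q\), where \(\mb H_i\) is any constant matrix. Write \(\mb H_J:=\col_{i\in J}(\mb H_i)\).

\begin{corollary}
\label{cor:hall}
For this network and any \(L>0\), \(L'\geq0\), an exact regulator exists if and only if \(\rank\mb H_J\geq p_J\) for every \(J\). In that case it can be chosen so that \(\mb q\) vanishes in finite time.
\end{corollary}

\begin{remark}
Each group of agents needs as many independent measurements as it has inputs, but these need not involve its own errors. The condition can fail for a stable plant whose state is measured collectively. Let \(\dot q_i=-q_i+u_i+d_i\), \(i=1,2,3\), let agent 1 measure all three errors, and let agents 2 and 3 measure only \(q_1\). The set \(J=\{2,3\}\) rules out every exact regulator.
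\end{remark}

\subsection{Differentiation and formation tracking on digraphs}
Consider \(N\) followers and any number of leaders, with positions \(\mb p_j\in\R^d\). Follower \(i\) has access to
\begin{equation}
\label{eq:relative}
\mb y_i=\sum_{j\in\mathcal N_i}\omega_{ij}(\mb p_i-\mb p_j),
\end{equation}
where the graph is fixed and directed and the weights are real. Let \(\mb H\in\R^{N\times N}\) be the follower block of the weighted Laplacian. The equations \(\mb y_i=\mb0\) determine unique follower references \(\mb p_{i,\mathrm{ref}}(t)\) exactly when \(\mb H\) is nonsingular. A single leader gives leader--follower differentiation. Equilibrium stresses give affine formation tracking \cite{lin2016,zhao2018}.

\begin{corollary}
\label{cor:formation}
Let \(\mb H\) be nonsingular, \(m\geq0\), and \(\|\mb p_{i,\mathrm{ref}}^{(m+1)}(t)\|\leq L\) for all \(i\) and \(t\). There are controllers for \(\mb p_i^{(m+1)}=\mb u_i\), each using only \eqref{eq:relative}, such that from every initial condition \(\mb p_i^{(\mu)}=\mb p_{i,\mathrm{ref}}^{(\mu)}\), \(\mu=0,\dots,m\), after a finite time. Each follower may work in its own fixed orthonormal frame.
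\end{corollary}

\begin{remark}
If the integrators are implemented in software, this is a distributed differentiator that transmits only \(\mb p_i\). If some of them are physical, it is a formation controller that transmits nothing. The problems are those of \cite[Corollaries 1 and 3]{ahc} and \cite[Theorem 2]{chen2024}, with their hypotheses on \(\mb H\) reduced to nonsingularity. The protocol is different and has more states.
\end{remark}

\subsection{Tracking without an internal model}
Consider \(\dot{\mb x}=\mb A\mb x+\mb B\mb u+\mb E\mb z\) with tracking error \(\mb y=\mb C\mb x+\mb F\mb z\). The unknown smooth signal \(\mb z\) contains references and disturbances, which need not be matched.

\begin{corollary}
\label{cor:servo}
Let \((\mb A,\mb B,\mb C)\) be square and minimum phase, \(m\geq0\), and \(L>0\). There are controllers \eqref{eq:controller}, with \(u_i\) computed from \(y_i\) alone, such that \(\mb y\) vanishes in finite time for every initial condition and every \(\mb z\) with \(\sup_t\|\mb z^{(j)}(t)\|\leq L\), \(j=m,\dots,m+n\). For \(m\geq1\) the input \(\mb u\) is continuous.
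\end{corollary}

\section{Proof of the main results}
\label{sec:proof}

The construction has four steps. Lemma~\ref{lem:elim} describes the plant that remains when the output of a pivot is held at zero. Lemma~\ref{lem:cell} provides a bounded sliding-mode element. Lemmas~\ref{lem:loop} and~\ref{lem:lift} use it to lift a regulator from the remaining plant to the original one. Lemma~\ref{lem:virtual} shows that pivots can always be created, which closes an induction on the number of channels.

\subsection{Elimination of a pivot}
Let channel 1 of a square plant be a pivot, and put \(\nu:=\nu_1\), \(h:=M_{11}\),
\begin{equation}
\label{eq:Z}
\mathcal Z:=\bigcap_{k=0}^{\nu-1}\ker\mb c_1\mb A^k,\qquad
\bs\Pi:=\mb I-\frac{\mb b_1\mb c_1\mb A^{\nu-1}}{h}.
\end{equation}
The row \(\mb c_1\mb A^k\bs\Pi\) equals \(\mb c_1\mb A^k\) for \(k<\nu-1\) and vanishes for \(k=\nu-1\). Hence \(\bs\Pi\mb A\mathcal Z\subseteq\mathcal Z\) and \(\bs\Pi\mb b_j\in\mathcal Z\). The \emph{reduced plant} has state space \(\mathcal Z\), state matrix \(\bs\Pi\mb A|_{\mathcal Z}\), and channels \((\bs\Pi\mb b_j,\mb c_j|_{\mathcal Z})\), \(j>1\). Let \(\Delta'\) be its system determinant, which is its characteristic polynomial if no channel remains.

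\begin{lemma}
\label{lem:elim}
The reduced plant has the following properties.
\begin{enumerate}
\item On an interval where \(y_1=0\), a solution of the plant lies in \(\mathcal Z\) and solves the reduced plant with the same inputs \(u_j+d_j\), \(j>1\).
\item \(\Delta=h\Delta'\) and \(\dim\mathcal Z=n-\nu\).
\item If the first \(k\) leading principal minors of \(\mb M\) are nonzero, so are the first \(k-1\) of the reduced decoupling matrix, and \(\nu_2,\dots,\nu_k\) are unchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, differentiating \(y_1=0\) gives \(\mb x\in\mathcal Z\) and \(\mb c_1\mb A^{\nu-1}\dot{\mb x}=0\). Thus \(\dot{\mb x}=\bs\Pi\dot{\mb x}\), and \(\bs\Pi\mb b_1=\mb0\).

For item 2, the matrix with entries \(\mb c_1\mb A^k\mb A^l\mb b_1\), \(0\leq k,l<\nu\), is anti-triangular with anti-diagonal entries \(h\). So the functions \(\xi_k=\mb c_1\mb A^k\mb x\), \(k<\nu\), are independent. Complete them to a coordinate system. Adding multiples of the column of \(u_1\) to the other columns of \(\bs\Sigma\) replaces \(\mb A\) by \(\bs\Pi\mb A\) and \(\mb b_j\) by \(\bs\Pi\mb b_j\), \(j>1\). The rows of \(\bs\xi\) and \(y_1\) then involve only the columns of \(\bs\xi\) and \(u_1\). They form the system matrix of \(\xi_0^{(\nu)}=hu_1\), whose determinant is \(h\). The complementary diagonal block is the reduced system matrix.

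For item 3, let \(i,j>1\). Since \(\mb c_i\mb A^l\mb b_1=0\) for \(l<\nu_i-1\), we have \(\mb c_i(\bs\Pi\mb A)^l=\mb c_i\mb A^l\) for \(l\leq\nu_i-1\). Therefore \(\mb c_i(\bs\Pi\mb A)^l\bs\Pi\mb b_j\) vanishes for \(l<\nu_i-1\) and equals the Schur complement entry \(M_{ij}-M_{i1}M_{1j}/h\) for \(l=\nu_i-1\). The first \(k-1\) leading minors of this Schur complement are nonzero. Its first \(k-1\) rows are then nonzero, so they are the corresponding rows of the reduced decoupling matrix.
\end{proof}

\subsection{A bounded homogeneous cell}
Fix \(\nu\geq1\) and \(\gamma\geq0\), and let \(\pi_\gamma(s):=\prod_{\mu=0}^{\nu-1}(s+\gamma r_\mu)\). The equation \(\pi_\gamma(\D)\mb y=\mb v+\bs\delta\) has the realization
\begin{equation}
\label{eq:chain}
\dot{\mb q}=\mb A_0\mb q-\tfrac{\gamma}{\nu}\mb R\mb q+\mb b_0(\mb v+\bs\delta),\qquad \mb y=\mb q_0,
\end{equation}
where \(\mb q=\col(\mb q_0,\dots,\mb q_{\nu-1})\), \(\mb A_0\) is the upper shift, \(\mb b_0\) is the last unit vector, and \(\mb R=\diag(\nu,\dots,1)\). We allow \(\mb q_\mu\in\R^d\), with Kronecker products by \(\mb I_d\) understood. Only Section~\ref{sec:gains} uses \(d>1\).

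Set \(\bs\psi(t):=e^{-\mb A_0t}\mb b_0\), \(\mb X:=\int_0^\infty e^{-t}\bs\psi\bs\psi^\top\mathrm dt\succ0\), and \(\mb P:=\mb X^{-1}\). Since \(\dot{\bs\psi}=-\mb A_0\bs\psi\) and \(\mb R\bs\psi=\bs\psi+t\dot{\bs\psi}\), integration by parts gives
\begin{equation}
\label{eq:gram}
\begin{aligned}
\mb X+\mb A_0\mb X+\mb X\mb A_0^\top&=\mb b_0\mb b_0^\top,\\
\mb R\mb X+\mb X\mb R&=\textstyle\int_0^\infty(1+t)e^{-t}\bs\psi\bs\psi^\top\mathrm dt\succ0.
\end{aligned}
\end{equation}
Multiplying the first identity by \(\mb P\) and taking traces gives \(\mb b_0^\top\mb P\mb b_0=\nu\). The second gives \(\mb P\mb R+\mb R\mb P\succ0\). Hence, for \(\mb q\neq\mb0\), there is a unique \(\rho(\mb q)>0\) for which \(\mb z:=\rho^{-\mb R}\mb q\) satisfies \(\mb z^\top\mb P\mb z=1\). The function \(\rho\) is smooth there and extends continuously by \(\rho(\mb0)=0\). Define
\[
\varphi(\mb q):=-\tfrac32\mb b_0^\top\mb P\mb z,\qquad \kappa:=\tfrac32\sqrt\nu.
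\]
By Cauchy--Schwarz, \(\|\varphi\|\leq\kappa\). Taking \(\varphi(\mb0)\) to be the closed ball of radius \(\kappa\) makes \(\varphi\) a Filippov map.

With the gains of (F3) for \(\bar e=1+\kappa\), the \emph{cell} with parameters \((\nu,\gamma,\Lambda)\), input \(\mb y\), and output \(\mb v\) is
\begin{equation}
\label{eq:cell}
\begin{aligned}
\dot{\bs\zeta}_\mu&\in-k_\mu\vsgn{\bs\zeta_0-\mb y/\Lambda}{r_{\mu+1}}+\bs\zeta_{\mu+1}-\gamma r_\mu\bs\zeta_\mu,\\
\mb v&\in\Lambda\varphi(\bs\zeta),
\end{aligned}
\end{equation}
where \(0\leq\mu<\nu\), \(\bs\zeta_\nu:=\mb0\), and \(\Lambda>0\). Its output satisfies \(\|\mb v\|\leq\kappa\Lambda\) for every input.

\begin{lemma}
\label{lem:cell}
If \(\|\bs\delta(t)\|\leq\Lambda\), every solution \((\mb q,\bs\zeta)\) of \eqref{eq:chain} and \eqref{eq:cell} vanishes after a finite time. This time has a bound that tends to zero with the initial state.
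\end{lemma}

\begin{proof}
By scaling, assume \(\Lambda=1\). The error \(\mb e=\bs\zeta-\mb q\) solves \eqref{eq:ahc} with \(\mb e_\nu=-(\mb v+\bs\delta)\), so it vanishes after a time \(T_1\). From then on \(\mb v\in\varphi(\mb q)\). While \(\mb q\neq\mb0\),
\[
\rho\dot{\mb z}=\mb A_0\mb z+\mb b_0(\mb v+\bs\delta)-(\dot\rho+\gamma\rho/\nu)\mb R\mb z.
\]
Put \(\mb a:=\mb b_0^\top\mb P\mb z\). Using \(\mb z^\top\mb P\dot{\mb z}=0\) and \eqref{eq:gram},
\[
\begin{aligned}
(\dot\rho+\gamma\rho/\nu)\,\mb z^\top(\mb P\mb R+\mb R\mb P)\mb z
&=\|\mb a\|^2-1+2\mb a^\top(\mb v+\bs\delta)\\
&\leq-1-2\|\mb a\|^2+2\|\mb a\|\leq-\tfrac12.
\end{aligned}
\]
Thus \(\dot\rho\leq-c\) whenever \(\rho>0\), with \(c>0\) depending only on \(\nu\). So \(\mb q=\bs\zeta=\mb0\) from time \(T_1+\rho(\mb q(T_1))/c\) on. As the initial state tends to zero, so does \(T_1\), and so does \(\mb q(T_1)\) because the input of \eqref{eq:chain} is bounded.
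\end{proof}

\subsection{Closing one loop}
A \emph{loop controller} is a cell with \(\gamma>0\) in parallel with a stable filter:
\begin{equation}
\label{eq:loop}
hu=v-K_\gamma(s)y,\qquad K_\gamma(s):=\frac{\pi_\gamma(s)-s^\nu}{(1+\tau s/\gamma)^\nu}.
\end{equation}
The filter is realized in companion form with state \(\bs\eta\in\R^\nu\). To choose \(\tau\), let \(\theta:=1/(1+3\kappa)\) and
\[
S_\gamma(s):=\left(1-\frac{s^\nu}{\pi_\gamma(s)}\right)\left(1-\frac1{(1+\tau s/\gamma)^\nu}\right).
\]
This is a function of \(s/\gamma\), so \(\|S_\gamma\|_1\) does not depend on \(\gamma\). Its first factor is stable and strictly proper, and the impulse response of \((1+\tau s)^{-\nu}\) is an approximate identity as \(\tau\to0\). We can therefore fix \(\tau>0\), depending only on \(\nu\), with \(\|S_\gamma\|_1\leq\theta/2\).

\begin{lemma}
\label{lem:loop}
Consider \(\dot{\mb x}=\mb A\mb x+\mb bu+\mb E\bs\omega\), \(y=\mb c\mb x\), with \(\mb c\mb A^k[\mb b\ \mb E]=\mb0\) for \(k<\nu-1\) and \(h=\mb c\mb A^{\nu-1}\mb b\neq0\). Define \(\mathcal Z,\bs\Pi\) by \eqref{eq:Z} and assume that \(\bs\Pi\mb A|_{\mathcal Z}\) is Hurwitz. There is \(\Lambda>0\) such that, for all large \(\gamma\), the controller \eqref{eq:loop} has these properties.
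\begin{enumerate}
\item The linear system with state \((\mb x,\bs\eta)\) and inputs \((\bs\omega,v)\) is Hurwitz. Its transfer matrix to \(\mb x\) is within \(O(1/\gamma)\), in \(\|\cdot\|_1\), of \([\mb T\ \mb0]\), where \(\mb T:=(s\mb I-\bs\Pi\mb A)^{-1}\bs\Pi\mb E\).
\item If \(\|\bs\omega(t)\|_\infty\leq1\), then \(y\) and \(\bs\zeta\) vanish after a finite time, which has a bound tending to zero with the initial state.
\end{enumerate}
\end{lemma}

\begin{proof}
First, if \(F\) is stable and \(F(s)=O(s^{\nu-1})\) at infinity, then
\begin{equation}
\label{eq:small}
\|F/\pi_\gamma\|_1=O(1/\gamma)\quad\text{as }\gamma\to\infty.
\end{equation}
Indeed, \(F\) is a polynomial of degree less than \(\nu\) plus a stable strictly proper term, and \(\|s^j/\pi_\gamma\|_1=\gamma^{j-\nu}\|s^j/\pi_1\|_1\).

Let \(g:=\mb c(s\mb I-\mb A)^{-1}\mb b\). Solving \(\bs\Sigma\col(\mb x,u)=\col(\mb E\bs\omega,y)\) in the frequency domain gives
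\begin{equation}
\label{eq:inverse}
\mb x=\mb T\bs\omega+\mb Yy,\qquad hu=(h/g)y-\mb W\bs\omega,
\end{equation}
with \(\mb Y:=(s\mb I-\mb A)^{-1}\mb b/g\) and \(\mb W:=h\mb c(s\mb I-\mb A)^{-1}\mb E/g\). The coefficient of \(\bs\omega\) is \(\mb T\) because the solution is unique, \(\mb c\mb T=\mb0\), and the columns of \((s\mb I-\mb A)\mb T-\mb E\) are multiples of \(\mb b\). By Lemma~\ref{lem:elim}, \(\Delta\) is Hurwitz, so all coefficients in \eqref{eq:inverse} are stable. Since \(g=hs^{-\nu}+O(s^{-\nu-1})\), \(\mb W\) is proper, while \(\mb Y\) and \(s^\nu-h/g\) are \(O(s^{\nu-1})\). Fix \(\Lambda>4\|\mb W\|_1\).

Direct substitution shows that
\[
h/g+K_\gamma=\pi_\gamma(1-S),\qquad S:=S_\gamma+\frac{s^\nu-h/g}{\pi_\gamma}.
\]
By \eqref{eq:small}, \(\|S\|_1\leq\theta<1\) for large \(\gamma\). The characteristic polynomial of the linear system is
\[
\begin{aligned}
&\det(s\mb I-\mb A)(s+\gamma/\tau)^\nu(1+gK_\gamma/h)\\
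&\qquad=h^{-1}\Delta(s)(s+\gamma/\tau)^\nu\pi_\gamma(s)(1-S(s)),
\end{aligned}
\]
which has no zero in \(\Cp\). From \eqref{eq:loop} and \eqref{eq:inverse},
\begin{equation}
\label{eq:closed}
\pi_\gamma y=(1-S)^{-1}(v+\mb W\bs\omega).
\end{equation}
Inserting \eqref{eq:closed} in \eqref{eq:inverse} and applying \eqref{eq:small} to \(\mb Y\) proves item 1.

In the time domain, \(y,\dots,y^{(\nu-1)}\) are linear functions of \(\mb x\), and \(\delta:=\pi_\gamma(\D)y-v\) is an output of the Hurwitz linear system. By \eqref{eq:closed}, its forced response is \((1-S)^{-1}(Sv+\mb W\bs\omega)\). Hence, for some \(C,a>0\),
\[
|\delta(t)|\leq Ce^{-at}\|(\mb x,\bs\eta)(0)\|+\frac{\theta\kappa\Lambda+\|\mb W\|_1}{1-\theta}.
\]
The last term is at most \(2\Lambda/3\), since \(\theta\kappa/(1-\theta)=1/3\) and \(\theta<1/4\). Thus \(|\delta|\leq\Lambda\) after a finite time, and from \(t=0\) if the initial state is small. Lemma~\ref{lem:cell} gives item 2.
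\end{proof}

The induction uses \emph{split} controllers. Such a controller consists of a linear system with state \(\bs\eta_i\), inputs \((y_i,\mb v_i)\), and output \(u_i\), together with an element \((\dot{\bs\zeta}_i,\mb v_i)\in\mathcal K_i(\bs\zeta_i,\bs\eta_i,y_i)\). Here \(\mathcal K_i\) is a Filippov map of at most linear growth, and always \(\|\mb v_i\|_\infty\leq1\). A loop controller is split once \(v\) is divided by \(\kappa\Lambda\). By linear growth, closed-loop solutions exist for all \(t\geq0\). The \emph{linear part} of the closed loop has state \((\mb x,\bs\eta_1,\dots,\bs\eta_N)\) and input \((\mb d/L,\mb v_1,\dots,\mb v_N)\).

\begin{definition}
A square plant is \emph{regulable} if, for all \(L,\beta>0\), there are split controllers, one per channel, such that:

(R1) the linear part is Hurwitz and its gain \(\|\cdot\|_1\) to \(\mb x\) is at most \(\beta\);

(R2) for \(\|\mb d\|_\infty\leq L\), the origin is GAS and \(\mb y\) vanishes in finite time along every solution.
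\end{definition}

Since \(\beta\) is arbitrary, this notion does not depend on the state coordinates.

\begin{lemma}
\label{lem:lift}
If channel 1 is a pivot and the reduced plant is regulable, then the plant is regulable.
\end{lemma}

\begin{proof}
Take controllers for the reduced plant with data \((L,\beta/2)\) and connect them to channels \(2,\dots,N\) of the plant. With \(\tilde{\mb x}=\col(\mb x,\bs\eta_2,\dots,\bs\eta_N)\) and \(\bs\omega=\col(\mb d/L,\mb v_2,\dots,\mb v_N)\),
\[
\dot{\tilde{\mb x}}=\tilde{\mb A}\tilde{\mb x}+\tilde{\mb b}u_1+\tilde{\mb E}\bs\omega,\qquad y_1=\tilde{\mb c}\tilde{\mb x},\qquad\|\bs\omega\|_\infty\leq1.
\]
All added terms enter \(\dot{\mb x}\) through \(\mb B\), and \(\mb c_1\mb A^k\mb B=\mb0\) for \(k<\nu-1\). Hence \(\tilde{\mb c}\tilde{\mb A}^k=[\mb c_1\mb A^k\ \mb0]\) for \(k\leq\nu-1\), and \(\tilde{\mb c}\tilde{\mb A}^k[\tilde{\mb b}\ \tilde{\mb E}]=\mb0\) for \(k<\nu-1\). The projection \eqref{eq:Z} of this system is \(\tilde{\bs\Pi}=\diag(\bs\Pi,\mb I)\). On the subspace \(\mb x\in\mathcal Z\), the pair \((\tilde{\bs\Pi}\tilde{\mb A},\tilde{\bs\Pi}\tilde{\mb E})\) is therefore the linear part of the reduced closed loop, with a zero column for \(d_1\). It is Hurwitz and has gain at most \(\beta/2\) to \(\mb x\). Lemma~\ref{lem:loop} provides a loop controller for channel 1, and its first item gives (R1) for large \(\gamma\).

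By its second item, \(y_1\) and \(\bs\zeta_1\) vanish from some time \(T\) on. After \(T\), the filter state \(\bs\eta_1\) decays freely. By Lemma~\ref{lem:elim}, the remaining states solve the reduced closed loop. So the state converges to zero and all outputs vanish in finite time. For small initial states \(T\) is small and the right-hand side is locally bounded, so the state stays small on \([0,T]\). It stays small afterwards by stability of the filter and of the reduced closed loop. This proves (R2).
\end{proof}

\subsection{Virtual channels}
Let \(J\) be a set of channels and \(\epsilon\in\R\). Each agent \(i\in J\) simulates a chain of integrators with a new input \(u_i'\) and forms a new output:
\begin{equation}
\label{eq:virtual}
\alpha_i^{(\nu_i)}=u_i-u_i',\qquad \sigma_i:=y_i+\epsilon\alpha_i.
\end{equation}
The \emph{augmented plant} has the channels \((u_i,\sigma_i)_{i\in J}\), then \((u_i',\alpha_i)_{i\in J}\), then \((u_j,y_j)_{j\notin J}\). Since \(u_i-u_i'=(u_i+d_i)-(u_i'+d_i)\), the original disturbance is a matched disturbance of the augmented plant, with \(d_i'=d_i\).

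\begin{lemma}
\label{lem:virtual}
For every minimum-phase square plant with at least one channel, there are \(J\neq\emptyset\) and \(\epsilon\) such that the augmented plant is minimum phase and the first \(2|J|\) leading principal minors of its decoupling matrix are nonzero. If the augmented plant is regulable, so is the original one.
\end{lemma}

\begin{proof}
Draw an arc from \(i\) to \(j\) whenever \(M_{ij}\neq0\), allowing loops. Every vertex has an outgoing arc, so there is a directed cycle. Let \(J\) be the vertex set of a shortest one, and \(\ell:=|J|\). Any further arc within \(J\) would close a shorter cycle. Hence the principal submatrix \(\mb M_J\) has exactly one nonzero entry in each row and column, and is nonsingular.

The outputs \(\sigma_i\) and \(\alpha_i\) both have relative degree \(\nu_i\). The leading \(2\ell\times2\ell\) block of the augmented decoupling matrix is
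\begin{equation}
\label{eq:Mhat}
\begin{bmatrix}\mb M_J+\epsilon\mb I&-\epsilon\mb I\\ \mb I&-\mb I\end{bmatrix}.
\end{equation}
For \(1\leq k\leq\ell\), its leading minor of order \(k\) is a monic polynomial in \(\epsilon\). Its leading minor of order \(\ell+k\) is a polynomial with value \((-1)^k\det\mb M_J\neq0\) at \(\epsilon=0\). So all of them are nonzero for all but finitely many \(\epsilon\).

Up to constant input and output transformations of determinant \(\pm1\), the augmented plant is the direct sum of the plant and \(\ell\) integrator chains. Its system determinant is thus \(\pm\Delta\).

Finally, give agent \(i\in J\) the chain \eqref{eq:virtual} and the controllers of both of its channels. Together they form one split controller from \(y_i\) to \(u_i\). Properties (R1) and (R2) are inherited by setting \(d_i'=d_i\) and using \(y_i=\sigma_i-\epsilon\alpha_i\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
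\begin{proof}
\emph{1) implies 3).} We show by induction on \(N\) that every minimum-phase square plant is regulable. For \(N=0\) the state matrix is Hurwitz, which suffices. For \(N\geq1\), augment the plant as in Lemma~\ref{lem:virtual}. By item 3 of Lemma~\ref{lem:elim}, its first \(2|J|\) channels can be eliminated in turn, each being a pivot when it is reached. By item 2, the result is minimum phase. It has \(N-|J|<N\) channels, so it is regulable. Applying Lemma~\ref{lem:lift} \(2|J|\) times, and then Lemma~\ref{lem:virtual}, completes the induction.

In this step, agent \(i\in J\) receives \(\nu_i\) integrators and two loop controllers with \(2\nu_i\) states each. The plant dimension drops by \(\sum_{i\in J}\nu_i\). Hence the controllers have at most \(5n\) states in total.

Now take the controllers for the bound \(\bar L:=L+L'\) and \(\beta=1/2\). Under \eqref{eq:dist}, the input of the linear part has norm at most \(\max\{1,\|\mb x(t)\|_\infty\}\). By (R1), \(X(t):=\sup_{s\leq t}\|\mb x(s)\|_\infty\) satisfies \(X\leq C+\frac12\max\{1,X\}\), where \(C\) depends on the initial state. So \(\mb x\) is bounded. By (R1) again, \(X_\infty:=\limsup_{t\to\infty}\|\mb x(t)\|_\infty\) satisfies \(X_\infty\leq\frac12\max\{1,X_\infty\}\), that is, \(X_\infty\leq\frac12\). Every solution thus eventually remains in the region \(\|\mb x\|_\infty\leq1\), where \(\|\mb d\|_\infty\leq\bar L\). This region is a neighborhood of the origin, so (R2) gives stability, convergence, and \(\mb y=\mb0\) after a finite time. From then on \(\bs\Sigma(\D)\col(\mb x,\mb u+\mb d)=\mb0\) in the sense of distributions. Multiplying by the adjugate gives \(\Delta(\D)\mb x=\mb0\).

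\emph{3) implies 2).} A single agent can run all the controllers.

\emph{2) implies 1).} By stability, a solution from the origin with \(\mb d=\mb0\) stays there. Since \(\mb B\) is injective, \((\mb0,\mb0)\in\mathcal F_1(\mb0,\mb0)\). Suppose \(\bs\Sigma(\lambda)\col(\mb x_0,\mb d_0)=\mb0\) for some \(\lambda\in\Cp\) and some nonzero complex vector. Then \(\mb x_0\neq\mb0\), and after scaling \(\operatorname{Re}\mb x_0\neq\mb0\) and \(\|\mb d_0\|_\infty\leq L\). The functions
\[
\mb x=\operatorname{Re}(e^{\lambda t}\mb x_0),\quad \mb d=\operatorname{Re}(e^{\lambda t}\mb d_0),\quad \mb w=\mb0,\quad\mb u=\mb0
\]
solve the closed loop whenever \(|e^{\lambda t}|\leq1\). If \(\operatorname{Re}\lambda=0\), this solution does not converge to zero. If \(\operatorname{Re}\lambda>0\), it reaches \(\operatorname{Re}\mb x_0\) at \(t=0\) from arbitrarily small states. Both cases contradict GAS.
\end{proof}

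\subsection{Proof of Theorem~\ref{thm:hall}}
\begin{proof}
\emph{Item 1.} We square the plant down by local filters. As in \cite{corfmat1976}, most parameters are chosen generically and the remaining ones are designed. For each scalar input \(l=1,\dots,p\), let \(i(l)\) be its agent and let \(\mb k_l\) be a row of indeterminates. Let \(f(s,\mb k)\) be the system determinant of the square plant with outputs \(\mb k_l\mb C_{i(l)}\mb x\). It is linear in each \(\mb k_l\).

Rado's theorem \cite{rado1942} states that finite sets of vectors \(\mathcal S_1,\dots,\mathcal S_p\) admit independent representatives if and only if any \(k\) of them together span a space of dimension at least \(k\). Suppose \eqref{eq:hall} holds at \(\lambda\). Then \([\lambda\mb I-\mb A\ \ {-\mb B}]\) has rank \(n\). Apply Rado's theorem to the rows of \([\mb C_{i(l)}\ \mb0]\), taken modulo the row space of that matrix. It shows that \(f(\lambda,\cdot)\) is not the zero polynomial.

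Factor \(f=f_0(s)f_1\cdots f_r\) in \(\R[s,\mb k]\), where each \(f_j\), \(j\geq1\), is irreducible and involves \(\mb k\). By the preceding paragraph, \(f_0\) is Hurwitz. Factors of a polynomial that is homogeneous in \(\mb k_l\) are homogeneous in \(\mb k_l\). So each \(\mb k_l\) occurs in exactly one \(f_j\), and occurs there linearly. For each \(j\geq1\), choose one such row and write \(f_j=\mb k_l\mb a(s,\mb k')\), where \(\mb k'\) collects the other rows occurring in \(f_j\). By irreducibility the entries of \(\mb a\) have no common factor, and by Gauss's lemma they are coprime in \(\R(\mb k')[s]\). Clearing denominators in a B\'ezout identity gives a polynomial row \(\mb g(s,\mb k')\) such that \(\mb g\mb a\) is a nonzero polynomial in \(\mb k'\) alone. Fix a real \(\mb k'\) where it does not vanish and set \(\mb k_l:=\mb g(s,\mb k')\). Different factors involve disjoint rows, so we obtain polynomial rows \(\mb k_l(s)\) with \(f(s,\mb k(s))=cf_0(s)\), \(c\neq0\).

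Take \(\ell\) larger than their degrees. Agent \(i(l)\) generates \(\bar y_l=(s+1)^{-\ell}\mb k_l(s)\mb y_{i(l)}\) with \(\ell\) states in observer form. The cascade is a square plant with matched disturbance. Its characteristic polynomial is \((s+1)^{\ell p}\det(s\mb I-\mb A)\), so its system determinant is \(cf_0\). Theorem~\ref{thm:main} applies. If \eqref{eq:hall} holds on \(\mathbb C\), then \(f_0\) is constant and the state vanishes in finite time.

\emph{Item 2.} The argument is of Brockett type \cite{brockett1983,ryan1994}. Let \(\mb z=\col(\mb x,\mb w_1,\dots,\mb w_N)\), and take \(V\) from (F1). Let \(\mb B^+\) be the pseudoinverse of \(\mb B\), and let the \(n-p\) rows of \(\mb N\) be an orthonormal basis of the orthogonal complement of its range. Choose a sphere centered at the origin on which \(\|\mb B^+\mb A\mb x\|_\infty\leq L\). On it, \(\mb d=-\mb B^+\mb A\mb x\) is admissible, so
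\begin{equation}
\label{eq:inward}
\nabla V(\mb z)^\top\col(\mb N^\top\mb N\mb A\mb x+\mb B\mb u,\mb f_1,\dots,\mb f_N)<0
\end{equation}
for all \((\mb f_i,\mb u_i)\in\mathcal F_i(\mb w_i,\mb C_i\mb x)\).

Mollify a measurable selection of each \(\mathcal F_i\) to obtain smooth functions \((\hat{\mb f}_i,\hat{\mb u}_i)\) of \((\mb w_i,\mb y_i)\). If the mollification radius tends to zero and the argument converges, every limit value lies in \(\mathcal F_i\) at the limit point, by upper semicontinuity and convexity. By compactness, \eqref{eq:inward} therefore holds on the sphere for these smooth functions once the radius is small. The smooth vector field obtained in \eqref{eq:inward} is then homotopic on the sphere to \(-\nabla V\). A gradient has index one at an isolated critical point that is a local minimum \cite{amann1982}. Hence the field has nonzero degree, and its image contains a neighborhood of the origin. So does the image of
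\begin{equation}
\label{eq:proj}
\mb z\mapsto\bigl(\mb N\mb A\mb x,(\hat{\mb u}_i,\hat{\mb f}_i)_{i\in J}\bigr)\in\R^{n-p+p_J+n_J},
\end{equation}
where \(n_J:=\sum_{i\in J}\dim\mb w_i\). But \eqref{eq:proj} is a smooth function of \((\mb N\mb A\mb x,\mb C_J\mb x,(\mb w_i)_{i\in J})\), which ranges over a vector space of dimension \(\rank\col(\mb N\mb A,\mb C_J)+n_J\). A smooth image of a space of lower dimension has measure zero. Therefore \(\rank\col(\mb N\mb A,\mb C_J)\geq n-p+p_J\). This is \eqref{eq:hall} at zero, because the matrix in \eqref{eq:hall} has rank \(p+\rank\col(\mb N(\lambda\mb I-\mb A),\mb C_J)\).

\emph{Item 3.} Suppose \eqref{eq:hall} fails for some \(J\) and \(\lambda\in\Cp\). Take any stabilizing linear controllers, so that \(\dot{\mb w}=\mb f\) and \(\mb u\) are linear in \(\mb z\). By the same dimension count, the square complex linear map \(\mb z\mapsto(\mb N(\lambda\mb I-\mb A)\mb x,\mb u,\lambda\mb w-\mb f)\) is not onto, so it has a nonzero kernel vector. This vector is the closed-loop response at \(\lambda\) to \(\mb d=\mb B^+(\lambda\mb I-\mb A)\mb x\). Since \(\lambda\) is not a closed-loop eigenvalue, \(\mb d\neq\mb0\). Moreover \(\|\mb d\|\leq c\|\mb x\|\), with \(c>0\) independent of the controllers. The \(\mathcal H_\infty\) norm is thus at least \(1/c\).
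\end{proof}

\section{Gain proposal}
\label{sec:gains}

The proof selects \((\Lambda,\gamma)\) loop by loop, in the reverse order of elimination. For the network
\begin{equation}
\label{eq:network}
\mb q_i^{(m+1)}=\mb u_i+\mb d_i,\quad \mb y_i=\sum_{j=1}^NH_{ij}\mb q_j,\quad\|\mb d_i\|\leq L,
\end{equation}
with \(\mb q_i\in\R^d\), filters and damping are unnecessary. The selection then reduces to Algorithm~\ref{alg:gains}. The internal gains \(k_\mu\) of the cells do not depend on \(\mb H\), \(N\), or \(L\).

\begin{algorithm}
\caption{Gains for a nonsingular coupling matrix}
\label{alg:gains}
\begin{algorithmic}[1]
\STATE Let \(\hat{\mb H}\) be \eqref{eq:Mhat} with \(\mb H\) in place of \(\mb M_J\). Choose \(\epsilon\) so that its leading principal minors are nonzero.
\STATE Factor \(\hat{\mb H}=\mb L\mb U\), with \(\mb L\) unit lower triangular and \(\mb U\) upper triangular. Set \(\kappa=\frac32\sqrt{m+1}\).
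\FOR{\(k=2N,\dots,1\)}
\STATE \(\Lambda_k:=|U_{kk}|L+\sum_{j>k}|U_{kj}|\,(L+\kappa\Lambda_j/|U_{jj}|)\).
\ENDFOR
\end{algorithmic}
\end{algorithm}

Agent \(i\) runs two cells. The first has parameters \((m+1,0,\Lambda_i)\), input \(\mb y_i+\epsilon\bs\alpha_i\), and output \(\mb v_i\). The second has parameters \((m+1,0,\Lambda_{N+i})\), input \(\bs\alpha_i\), and output \(\mb v_{N+i}\). The agent sets
\begin{equation}
\label{eq:protocol}
\mb u_i=\frac{\mb v_i}{U_{ii}},\qquad \bs\alpha_i^{(m+1)}=\mb u_i-\frac{\mb v_{N+i}}{U_{N+i,N+i}}.
\end{equation}

\begin{proposition}
\label{prop:gains}
For every nonsingular \(\mb H\) and every \(m\geq0\), the origin of \eqref{eq:network}, \eqref{eq:protocol} is globally finite-time stable. If the \(\mb y_i\) are measured with errors of norm at most \(\varepsilon\), then after a finite time
\[
\|\mb q_i^{(\mu)}\|\leq c\,L^{\frac{\mu}{m+1}}\varepsilon^{1-\frac{\mu}{m+1}},\qquad\mu=0,\dots,m,
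\]
with \(c\) independent of \(L\), \(\varepsilon\), and the initial state.
\end{proposition}

\begin{proof}
Step 1 is feasible by the argument following \eqref{eq:Mhat}, which uses only nonsingularity. Let \(\hat{\mb y}_k\) be the input of cell \(k\), and put \(\mb d_{N+i}:=\mb d_i\). Then \(\hat{\mb y}_k^{(m+1)}=\sum_{j\leq k}[\mb L]_{kj}\mb a_j\), where
\[
\mb a_k:=\sum_{j\geq k}U_{kj}(\mb v_j/U_{jj}+\mb d_j)=\mb v_k+\bs\delta_k,\quad\|\bs\delta_k\|\leq\Lambda_k.
\]
Once \(\hat{\mb y}_1,\dots,\hat{\mb y}_{k-1}\) vanish identically, so do \(\mb a_1,\dots,\mb a_{k-1}\) almost everywhere. Then \(\hat{\mb y}_k^{(m+1)}=\mb v_k+\bs\delta_k\), and Lemma~\ref{lem:cell} applies to cell \(k\). After \(2N\) stages, \(\bs\alpha\), \(\mb y\), \(\mb q\), and the cell states vanish. By local boundedness, the duration of each stage and the states reached during it tend to zero with the initial state. This gives stability.

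The closed loop is homogeneous of degree \(-1\) when \(\mb q_i^{(\mu)}\), \(\bs\alpha_i^{(\mu)}\), and \(\bs\zeta_\mu\) have weight \(m+1-\mu\). Since \(\mb H\) is invertible, a measurement error is an error of size \(O(\varepsilon)\) in \(\mb q\). Fact (F2) gives the bound for \(L=1\). The \(\Lambda_k\) are proportional to \(L\), so dividing \(\mb q\) and \(\bs\alpha\) by \(L\) gives the general case.
\end{proof}

These powers of \(L\) and \(\varepsilon\) are those of the centralized differentiator \cite{levant2003}.

\section{Example}
Let \(N=2\), \(\mb y_1=\mb q_2\), and \(\mb y_2=\mb q_1\). Each agent measures only the error of the other, so the plant has no pivot. With \(\epsilon=2\), Algorithm~\ref{alg:gains} gives
\[
\hat{\mb H}=\left[\begin{smallmatrix}2&1&-2&0\\1&2&0&-2\\1&0&-1&0\\0&1&0&-1\end{smallmatrix}\right],\qquad
\mb U=\left[\begin{smallmatrix}2&1&-2&0\\0&3/2&1&-2\\0&0&1/3&-2/3\\0&0&0&-1\end{smallmatrix}\right].
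\]
For \(m=3\) we have \(\kappa=3\) and \((\Lambda_1,\dots,\Lambda_4)=(134,37.5,3,1)L\). The first two cells enforce \(\mb q_2=-2\bs\alpha_1\) and \(\mb q_1=-2\bs\alpha_2\). While these relations hold, each agent has a pivot in its virtual channel. The last two cells then drive \(\bs\alpha_1\) and \(\bs\alpha_2\), and with them both errors, to zero.

\section{Conclusions}
For known square, strictly proper linear plants, exact rejection of matched disturbances requires no structure beyond minimum phase, even when each input is computed from one arbitrarily assigned output. For networks of minimum-phase agents with fixed linear sensing, a rank count is the only obstruction to time-invariant exact regulation.

The controllers run locally, but their design uses the model of the whole plant. The gains can grow geometrically along the hierarchy, and robustness to unmatched model errors is not asserted. Switching networks and leaderless average consensus are not treated. For general nonsquare plants, solvability remains open when \eqref{eq:hall} holds at zero and fails elsewhere in \(\Cp\).

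\appendix[Proof of the application corollaries]

\emph{Corollary~\ref{cor:hall}.} Let \(\bs\Sigma_0\) be the system matrix of \((\mb A,\mb B,\mb C_0)\). The matrix in \eqref{eq:hall} is \(\diag(\mb I,\mb H_J)\bs\Sigma_0(\lambda)\), and \(\bs\Sigma_0(0)\) is invertible. Necessity follows from item 2 of Theorem~\ref{thm:hall}. Conversely, Rado's theorem selects \(p_i\) rows of each \(\mb H_i\) that together form a nonsingular matrix \(\mb H\). The plant \((\mb A,\mb B,\mb H\mb C_0)\) is minimum phase, so Theorem~\ref{thm:main} gives an exact regulator for which \(\mb H\mb q\) vanishes in finite time.

\emph{Corollary~\ref{cor:formation}.} The errors \(\mb q_i=\mb p_i-\mb p_{i,\mathrm{ref}}\) satisfy \eqref{eq:network} with \(\mb d_i=-\mb p_{i,\mathrm{ref}}^{(m+1)}\), and Proposition~\ref{prop:gains} applies. The maps \(\varphi\) and \(\vsgn{\cdot}{r}\) commute with orthogonal transformations of \(\R^d\). Hence each controller has the same equations in every fixed orthonormal frame.

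\emph{Corollary~\ref{cor:servo}.} Let \(\bs\phi\) solve \(\Delta(\D)\bs\phi=\mb z^{(m)}\) from zero initial conditions. Since \(\Delta\) is Hurwitz, this equation and its derivatives bound \(\bs\phi,\dots,\bs\phi^{(n)}\) by a multiple of \(L\). Since \(\Delta(0)\neq0\), the operator \(\Delta(\D)\) is invertible on polynomials of degree less than \(m\). So there is \(\bs\xi\) with \(\bs\xi^{(m)}=\bs\phi\) and \(\Delta(\D)\bs\xi=\mb z\). Define
\[
\col(\mb x_r,\mb u_r):=\operatorname{adj}\bs\Sigma(\D)\col(\mb E,-\mb F)\bs\xi.
\]
Then \(\dot{\mb x}_r=\mb A\mb x_r+\mb B\mb u_r+\mb E\mb z\) and \(\mb C\mb x_r+\mb F\mb z=\mb0\). The adjugate has degree at most \(n\), so \(\|\mb u_r^{(m)}\|_\infty\leq cL\), with \(c\) depending only on the plant. Let each agent generate \(u_i\) through \(m\) integrators. The variables \(\mb x-\mb x_r\) and \((\mb u-\mb u_r)^{(j)}\), \(0\leq j<m\), form a square plant with input \(\mb u^{(m)}\), output \(\mb y\), and matched disturbance \(-\mb u_r^{(m)}\). Its system determinant is again \(\Delta\), and Theorem~\ref{thm:main} completes the proof.

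\end{document}
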